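# On instance-optimal testing of convex symmetric properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given samples from an unknown distribution on a finite set, a property tester must decide whether the distribution belongs to a prescribed class. A tester is instance optimal if it needs about as few samples as an oracle that knows the distribution up to a relabeling of the domain. Blanc, Canonne and Waingarten proved that uniformity has such a tester, up to logarithmic factors. They asked whether the same holds for high entropy and, more generally, for every convex symmetric property. We answer both questions. For high entropy, $O(n\log^{11}n)$ samples suffice to match every $n$-sample oracle. For convex symmetric properties in general the answer is negative, and we determine the exact exponent: $O(n^{59/56}\log^{11}n)$ samples always suffice, and some generalized entropies require $n^{59/56}/\log^4 n$. The upper bounds do not depend on the size of the domain.

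## 1 Introduction

Testing hypotheses about a distribution on a large alphabet is a basic task in statistics and learning theory. Its cost is usually measured in the worst case over all alternatives at a given distance from the null hypothesis. Such a guarantee says little about an alternative that happens to be easy to detect. It also requires the analyst to choose a distance in advance.

A more demanding goal is to match, on every alternative, the best test designed for that alternative. If this oracle test knows the probability of each named symbol, the goal is out of reach even for uniformity [4]. When the hypothesis does not depend on the names of the symbols, however, it is natural to hide the names from the oracle. The oracle then knows the multiset of probabilities and must succeed under every relabeling.

Blanc, Canonne and Waingarten [4] showed that one uniformity tester matches all such oracles with polylogarithmic overhead. In their Section 1.3 they ask whether the property of having high entropy also admits an instance-optimal tester. They further raise the possibility that every convex symmetric property does.

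In this paper we settle both questions. High entropy admits a tester with polylogarithmic overhead. The general statement is false: the worst overhead among convex symmetric properties, relative to an $n$-sample oracle, is $n^{3/56}$ up to logarithmic factors. Our results concern sample size, and we make no claim of computational efficiency.

Section 1.1 reviews related work, and Section 1.2 fixes notation. Section 2 defines the benchmark. Section 3 constructs a universal test and states the two upper bounds, and Section 4 gives the matching lower bound. Section 5 discusses what remains open. Proofs are collected in Appendix A.

### 1.1 Connections to competitive testing and functional estimation

Competition with a label-invariant oracle was studied for closeness testing and classification by Acharya et al. [1, 2]. They proved that $\tilde O(n^{3/2})$ samples suffice and $\tilde\Omega(n^{7/6})$ are necessary. As noted in [4], their lower bound also applies to identity testing against a nonuniform reference. Neither problem concerns a convex set of distributions that is invariant under all permutations of its domain. Our upper bound shows that no such set is as hard as these problems.

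Several of our tools come from the estimation of symmetric functionals:

- Locating each probability with a pilot sample and then estimating local moments is the method of Han, Jiao and Weissman [6].
- Our treatment of rare symbols uses the profile-counting argument of [1, 3].
- Duality between polynomial estimators and moment-matching measures underlies [5, 8, 11, 12], and our lower bound uses priors of that kind.
- Our comparison of two unlabeled samples builds on the expansion of permutation mixtures in elementary symmetric polynomials used by Han and Niles-Weed [7].

The main new ingredient is Lemma 15. It bounds how far one must violate majorization in order to correct the errors of local moment estimates.

### 1.2 Notation and background

#### 1.2.1 Notation

We write $\Delta_K$ for the set of distributions on $[K]=\{1,\dots,K\}$. For a vector $z$ and an index set $A$, $z_A$ is the restriction to $A$ and $z(A)=\sum_{i\in A}z_i$. The symbol $C$ denotes an absolute constant that may change from line to line, and $a\lesssim b$ means $a\le Cb$. We assume throughout that $n$ exceeds an absolute constant, and we put $L=\lceil\log n\rceil$.

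#### 1.2.2 Unlabeled Poisson samples

In a sample of size $\mathrm{Poi}(m)$ from $p$, the symbol counts are independent with laws $\mathrm{Poi}(mp_i)$. For a nonnegative vector $\lambda$, let $\Pi_\lambda$ be the law of the *multiset* of independent $\mathrm{Poi}(\lambda_i)$ counts. Define the Hellinger distance $\rho$ by
$$\rho(\lambda,\mu)^2=\sum_Y\Big(\sqrt{\Pi_\lambda(Y)}-\sqrt{\Pi_\mu(Y)}\Big)^2 .$$
It dominates total variation and satisfies the triangle inequality. For any partition of the coordinates into blocks $G$, data processing and subadditivity give
$$\rho(\lambda,\mu)^2\le\sum_G\rho(\lambda_G,\mu_G)^2,\qquad \rho(\lambda,\mu)^2\le\sum_i(\sqrt{\lambda_i}-\sqrt{\mu_i})^2. \tag{1}$$
Splitting every count at random into $s$ parts turns one draw from $\Pi_\lambda$ into $s$ independent draws from $\Pi_{\lambda/s}$. Hence
$$1-\tfrac12\rho(\lambda,\mu)^2\le\Big(1-\tfrac12\rho(\lambda/s,\mu/s)^2\Big)^s. \tag{2}$$

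If $X\sim\mathrm{Poi}(t\lambda)$ and $F$ is a polynomial, replacing each $\lambda^j$ by $X(X-1)\cdots(X-j+1)/t^j$ gives an unbiased estimator $\hat F$ of $F(\lambda)$. Its expansion in Poisson–Charlier polynomials gives the standard identity
$$\operatorname{Var}\hat F=\sum_{j\ge1}\frac{(\lambda/t)^j}{j!}\,F^{(j)}(\lambda)^2. \tag{3}$$

#### 1.2.3 Majorization

Let $\mathrm{Perm}(\mu)$ be the convex hull of the coordinate permutations of $\mu$. Let $S_a^+(\mu)$ and $S_a^-(\mu)$ be the sums of the $a$ largest and the $a$ smallest coordinates of $\mu$. Then
$$S_a^+(\mu)=\min_u\Big\{au+\sum_i(\mu_i-u)_+\Big\},\qquad S_a^-(\mu)=\max_u\Big\{au-\sum_i(u-\mu_i)_+\Big\}. \tag{4}$$

## 2 Instance-optimal testing

**Definition 1 (Valid test).** A *property* is a nonempty set $\mathcal P\subseteq\Delta_K$. It is *symmetric* if it is closed under permutations of $[K]$. A possibly randomized test is *valid* for $\mathcal P$ if it rejects each $q\in\mathcal P$ with probability at most $1/10$.

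We will return to the following three convex symmetric properties.

**Example 2 (Uniformity).** $\mathcal P$ contains only the uniform distribution.

**Example 3 (High entropy).** $\mathcal P=\{q:-\sum_iq_i\log q_i\ge H_0\}$.

**Example 4 (Generalized entropy).** $\mathcal P=\{q:\sum_ig(q_i)\le\tau\}$ for a convex function $g$.

**Definition 5 (Oracle and universal sample sizes).** Let $\mathrm{opt}_{\mathcal P}(p)$ be the least $n$ for which some valid $n$-sample test rejects every relabeling of $p$ with probability at least $9/10$. Let $N_{\mathcal P}(n)$ be the least $N$ for which a single valid $N$-sample test rejects every $p$ with $\mathrm{opt}_{\mathcal P}(p)\le n$ with probability at least $9/10$.

**Example 2, continued.** For uniformity, $\mathrm{opt}_{\mathcal P}$ is the benchmark of [4], whose Theorem 2 gives $N_{\mathcal P}(n)\le n\operatorname{polylog}n$.

Our upper bounds use the oracle only through the following fact.

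**Lemma 6.** *If $\mathcal P$ is symmetric and $\mathrm{opt}_{\mathcal P}(p)\le n$, then $\rho(2np,2nq)\ge1/2$ for every $q\in\mathcal P$.*

## 3 A universal test for convex symmetric properties

The test has a resolution parameter $\delta\in[1/n,1/L]$. With $C_1$ a large constant, set
$$d=4L,\qquad m=2nL^3,\qquad h=\frac{\delta}{4L^2},\qquad t=\lceil C_1L/h^2\rceil .$$
Write $\lambda=mp$ for the unknown intensities. The test takes three independent sets of measurements.

1. Draw counts $X_i\sim\mathrm{Poi}(t\lambda_i)$, and put $c_i=X_i/t$ and $U=\{i:c_i\ge1\}$. Reject at once if $\sum_ic_i>2m$.
2. Draw a multiset $Y\sim\Pi_{\lambda_{U^c}}$.
3. Form a list $\mathcal V\subset\mathbb R^U$ of at most $n^3$ vectors, depending only on $c$. For $v\in\mathcal V$ and $1\le\ell\le d$, let $\hat T_{v,\ell}$ be the median of $\lceil C_1L\rceil$ independent unbiased estimates of $\sum_{i\in U}v_i(\lambda_i-c_i)^\ell$. Each estimate is computed from a vector of $\mathrm{Poi}(t\lambda_i)$ counts, and the same count vectors serve all $v$ and $\ell$.

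Call $I\subseteq U$ a *run* if it consists of all $i\in U$ whose $c_i$ lies in some interval. For every run $I$, the list $\mathcal V$ contains an orthonormal basis of
$$\big\{(P(c_i)\mathbf 1\{i\in I\})_{i\in U}:\deg P\le d\big\}.$$
Since $|U|\le2m$, this accounts for $O(m^2d)$ vectors. Each application adds $O(m)$ further vectors, which are specified in its proof.

**Definition 7 (Plausible vector).** A vector $\mu\in m\Delta_K$ is *plausible* if

- (i) $|\mu_i-c_i|\le h\sqrt{c_i}$ for all $i\in U$;
- (ii) $\Pi_{\mu_{U^c}}(Y)\ge(2m+1)^{-L}/100$;
- (iii) $\big|\sum_iv_i(\mu_i-c_i)^\ell-\hat T_{v,\ell}\big|\le2(2h)^\ell\big(\sum_iv_i^2c_i^\ell\big)^{1/2}$ for all $v\in\mathcal V$ and $1\le\ell\le d$.

The test accepts if and only if $m\mathcal P$ contains a plausible vector. Note that any two plausible vectors $\lambda,\mu$ satisfy
$$\Big|\sum_iv_i\big[(\lambda_i-c_i)^\ell-(\mu_i-c_i)^\ell\big]\Big|\le4(2h)^\ell\Big(\sum_iv_i^2c_i^\ell\Big)^{1/2}\qquad(v\in\mathcal V,\ 1\le\ell\le d). \tag{5}$$

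**Proposition 8.** *Let $\mathcal P$ be symmetric. Suppose that, whenever $\lambda$ and $\mu$ are plausible and $\mu\in m\mathcal P$, there is $z\in[0,\infty)^U$ with*
$$(z,\mu_{U^c})\in m\mathcal P\qquad\text{and}\qquad\rho(\lambda_U,z)\le1/4 .$$
*Then $N_{\mathcal P}(n)\lesssim nL^{11}/\delta^2$.*

The oracle may well be able to distinguish a plausible $\mu$ from $\lambda$, because small errors accumulate over many ranges of probability. The task is to repair $\mu$ without leaving the property. Convexity and symmetry allow us to replace $\mu_U$ by any point of $\mathrm{Perm}(\mu_U)$, and this freedom gives our general bound.

**Theorem 9.** *For every $K$ and every convex symmetric $\mathcal P\subseteq\Delta_K$,*
$$N_{\mathcal P}(n)\lesssim n^{59/56}\log^{11}n .$$

**Example 3, continued.** Entropy is smooth away from zero, so the errors on $U$ can be offset by one small move in the direction of its gradient. This removes the polynomial overhead and answers the first question of [4].

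**Theorem 10.** *For every $K$ and every $H_0\le\log K$, the high entropy property satisfies*
$$N_{\mathcal P}(n)\lesssim n\log^{11}n .$$

## 4 The limits of instance optimality

**Example 4, continued.** Theorem 10 does not extend to generalized entropies whose defining function has many kinks.

**Theorem 11.** *For every sufficiently large $n$ there are $K\le n$, a convex piecewise linear function $g$ and a threshold $\tau$ such that $\mathcal P=\{q\in\Delta_K:\sum_ig(q_i)\le\tau\}$ satisfies*
$$N_{\mathcal P}(n)\ge n^{59/56}/\log^4n .$$

**Corollary 12.** *Taking the supremum over all finite domains and all convex symmetric properties,*
$$\sup_{\mathcal P}N_{\mathcal P}(n)=\tilde\Theta(n^{59/56}).$$
*In particular, convexity and symmetry do not guarantee a tester whose overhead is polylogarithmic in $n$ and $K$.*

The exponent can be explained informally as follows. Place $M$ clusters of about $k$ symbols at kinks of $g$. The oracle can tell the clusters apart when $n\approx kM^3$. Give each cluster a width of $w$ standard deviations. To certify that a cluster has a large mean absolute deviation, the oracle needs its second and fourth moments.

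The oracle knows how to weight these moments in each cluster, so it can pool all clusters and needs only $Mkw^8\gtrsim1$. It must also overcome the noise from the linear part of $g$, which requires $kw^2\gtrsim M$. A universal test with $t$ times as many samples has to learn the fourth moment of each cluster separately, which requires $k(tw^2)^4\gtrsim1$. Equality throughout gives
$$w=M^{-1/3},\qquad k=M^{5/3},\qquad n=M^{14/3},\qquad t=M^{1/4}=n^{3/56}.$$

**Remark 13.** One could strengthen the oracle by allowing it a different test for each null distribution $q\in\mathcal P$, known up to relabeling. All our results hold for that benchmark too. Lemma 6 compares $p$ with one $q$ at a time, and a stronger oracle can only increase $N_{\mathcal P}$.

## 5 Discussion

Convexity and symmetry together limit the price of not knowing the alternative, but they do not remove it. The price is polylogarithmic for uniformity and for high entropy. It is $n^{3/56}$, up to logarithms, in the worst case, and a single separable convex constraint already attains this.

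Several questions remain. We have not optimized the logarithmic factors. Our test solves a nonconvex feasibility problem, and we do not know whether an efficient test has the same guarantees. Finally, [4] also asks about properties with smaller symmetry groups, such as being uniform on a subspace. Our arguments use the full permutation group and do not address that question.

## A Proofs of main results

### A.1 Lemma 6 and Proposition 8

*Proof of Lemma 6.* Average the oracle test over all relabelings of its input. The averaged test rejects $p$ with probability at least $9/10$, and each $q\in\mathcal P$ with probability at most $1/10$. Run it on the first $n$ of $\mathrm{Poi}(2n)$ samples, and accept if there are fewer than $n$. Its conditional rejection probability given the counts depends only on their multiset. Hence $\Pi_{2np}$ and $\Pi_{2nq}$ are at total variation distance at least $0.8(1-2/n)\ge1/2$. ∎

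*Proof of Proposition 8.* We first show that the true $\lambda$ is plausible with probability at least $0.99-o(1)$.

*Condition (i).* Chebyshev's inequality gives $\sum_ic_i\le2m$ with probability $1-o(1)$. At most $10m$ symbols have $\lambda_i\ge1/10$. By Bernstein's inequality, each of them satisfies $|c_i-\lambda_i|\le\frac h2\sqrt{\lambda_i}$ except with probability $2e^{-th^2/10}$. Any other symbol enters $U$ with probability at most $(e\lambda_i)^t\le e\lambda_i2^{1-t}$. So with probability $1-o(1)$, condition (i) holds and $\lambda_i\le2$ on $U^c$. Condition on such a pilot sample.

*Condition (ii).* The probability that $Y$ has an entry larger than $L$ is at most $m2^L/L!=o(1)$. Its entries sum to at most $2m$ with probability $1-o(1)$. At most $(2m+1)^L$ multisets satisfy both restrictions, so (ii) fails with probability at most $0.01+o(1)$.

*Condition (iii).* By (3), the estimator of $(\lambda_i-c_i)^\ell$ has variance
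$$\sum_{j=1}^\ell\binom\ell j^2j!\,(\lambda_i/t)^j(\lambda_i-c_i)^{2(\ell-j)}\le(h^2c_i+\ell\lambda_i/t)^\ell\le(4h^2c_i)^\ell .$$
Each estimate therefore meets the tolerance in (iii) with probability at least $3/4$. For $C_1$ large, all the medians do so with probability $1-o(1)$.

It follows that the test is valid. Now let $\mathrm{opt}_{\mathcal P}(p)\le n$, and suppose that $\lambda$ and some $\mu\in m\mathcal P$ are both plausible. By (ii),
$$1-\tfrac12\rho(\lambda_{U^c},\mu_{U^c})^2\ge(2m+1)^{-L}/100 .$$
So (2) gives $\rho(\lambda_{U^c}/L^3,\mu_{U^c}/L^3)^2\lesssim1/L$. Put $q=(z,\mu_{U^c})/m\in\mathcal P$. By (1) and (2),
$$\rho(2np,2nq)^2\le1/16+O(1/L),$$
contradicting Lemma 6. Thus the test rejects whenever $\lambda$ is plausible.

The number of samples is Poisson with mean $O(mtL)=O(nL^{11}/\delta^2)$. Stopping at twice the mean changes the error probabilities by $o(1)$. ∎

### A.2 Comparing two unlabeled samples

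Let $J=[-\frac12,\frac12]$. Let $\mathcal F$ be the set of polynomials of degree at most $d$ whose nonconstant coefficients lie in $[-1,1]$. For $f\in\mathcal F$ and $\ell\ge1$,
$$\sup_J|f^{(\ell)}|/\ell!\le2^{\ell+1}. \tag{6}$$
For $x,y\in J^k$, put
$$D(x,y)=\sum_{\ell=1}^d\Big|\sum_i(x_i^\ell-y_i^\ell)\Big|=\sup_{f\in\mathcal F}\sum_i\big(f(x_i)-f(y_i)\big).$$

**Lemma 14.** *Let $b\ge1$, $\sigma=\sqrt b/L^2$, $k\le2m$ and $x,y\in J^k$. Then*
$$\rho(b+\sigma x,\,b+\sigma y)^2\lesssim D(x,y)^2/k+n^{-2}.$$

*Proof.* Let $D_\infty$ be the sum defining $D$, extended over all $\ell\ge1$. Since $D_\infty\le D+2k2^{-d}$, it suffices to prove the bound with $D_\infty$ in place of $D$. We may assume $D_\infty\le\sqrt k$.

*One coordinate.* Put $\mathfrak q=2L$. Let $P_u(j)=e^{-u}u^j/j!$, also for complex $u$, and let $Q=k^{-1}\sum_iP_{b+\sigma x_i}$. Let $\bar b$ and $\tilde b$ be the arithmetic and geometric means of the numbers $b+\sigma x_i$. Then $\bar b-\tilde b\lesssim\sigma^2/b$, and the AM–GM inequality gives $Q(j)\ge e^{-\bar b}\tilde b^j/j!$.

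If $|u-b|\le\sqrt b/\mathfrak q$, write $u=\tilde b(1+\zeta)$, so that $|\zeta|\lesssim1/(\mathfrak q\sqrt b)$. Then
$$\log\sum_j\frac{|P_u(j)|^{\mathfrak q}}{Q(j)^{\mathfrak q-1}}\le(\mathfrak q-1)(\bar b-\tilde b)+\tilde b\big(|1+\zeta|^{\mathfrak q}-1-\mathfrak q\operatorname{Re}\zeta\big)\lesssim1 .$$
Thus $u\mapsto P_u/Q$ is analytic on this disc, with $L^{\mathfrak q}(Q)$ norm $O(1)$. Define the mean-zero functions
$$f_\theta=\frac{P_{b+\sigma\theta}}Q-1=\frac1k\sum_i\frac{P_{b+\sigma\theta}-P_{b+\sigma x_i}}Q .$$
Cauchy's estimate gives $\|f_\theta\|_{\mathfrak q}\lesssim\sigma\mathfrak q/\sqrt b\lesssim1/L$ for complex $|\theta|\le1$.

*Orthogonal expansion.* Multiply symmetric functions of several counts by the symmetrized tensor product. This product is commutative and associative. On functions of $r$ counts, use the norm $\|e\|=\mathfrak q^{r/2}\|e\|_{L^{\mathfrak q}(Q^r)}$, which is submultiplicative. Then $\|f_\theta\|\le\kappa:=1/20$ for $|\theta|\le1$.

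Let $e_r(x)$ and $s_r(x)$ be the $r$-th elementary symmetric polynomial and the $r$-th power sum of $f_{x_1},\dots,f_{x_k}$. The density of the randomly permuted counts with respect to $Q^k$ is
$$R_x=\sum_{S\subseteq[k]}\binom k{|S|}^{-1}e_{|S|}(x)(X_S).$$

Martingale differences $Z_i$ satisfy $\|\sum_iZ_i\|_{\mathfrak q}^2\le(\mathfrak q-1)\sum_i\|Z_i\|_{\mathfrak q}^2$ for $\mathfrak q\ge2$ [9]. Apply this successively to the largest index of $S$, the next largest, and so on. For a kernel $e$ that has mean zero in each of its $r$ variables, this gives $\|\sum_{|S|=r}e(X_S)\|_{\mathfrak q}\le\binom kr^{1/2}\|e\|$. Hence
$$\|R_x-1\|_{\mathfrak q}\le\sum_{r=1}^k\binom kr^{-1/2}\|e_r(x)\|,\qquad \|R_x-R_y\|_{\mathfrak q}\le\sum_{r=1}^k\binom kr^{-1/2}\|e_r(x)-e_r(y)\|.$$

*Bounding the terms.* We have $s_1(x)=0$ and $\|s_j(x)\|,\|s_j(y)\|\le k\kappa^j$. The Taylor coefficients of $\theta\mapsto f_\theta^j$ have norm at most $\kappa^j$, so
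$$\|s_j(x)-s_j(y)\|\le D_\infty\kappa^j .$$
In particular, $\|s_1(y)\|\le\kappa\sqrt k$.

Newton's identities say that $\sum_re_rw^r=\exp\big(\sum_j(-1)^{j-1}s_jw^j/j\big)$. We bound the coefficients by the corresponding series of norms, evaluated at $w=10\sqrt{r/k}$, where $\kappa w\le1/2$. For the difference we use $e^A-e^B=(A-B)\int_0^1e^{aA+(1-a)B}\,da$. The result is
$$\|e_r(x)\|\le w^{-r}e^{r/4},\qquad\|e_r(x)-e_r(y)\|\le w^{-r}D_\infty\sqrt{r/k}\;e^{\sqrt r/2+r/4}.$$
Since $\binom kr\ge(k/r)^r$, we have $\binom kr^{-1/2}w^{-r}\le10^{-r}$. Summing over $r$ gives
$$\|R_x-1\|_{\mathfrak q}\le\frac1{2e},\qquad\|R_x-R_y\|_2\lesssim\frac{D_\infty}{\sqrt k}.$$

By Markov's inequality, $Q^k(R_x<1/2)\le e^{-\mathfrak q}\le n^{-2}$. Splitting the Hellinger integral according to this event gives
$$\rho^2\le2\|R_x-R_y\|_2^2+n^{-1}\|R_x-R_y\|_2 ,$$
which proves the lemma. ∎

### A.3 Repairing one window

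Fix plausible vectors $\lambda$ and $\mu$. A *window* is a nonempty run $G$ whose pilot values lie in $[b,b+\sigma/4]$, where $b\ge1$ and $\sigma=\sqrt b/L^2$. Put $k=|G|$ and use the local coordinates
$$\xi_i=\frac{c_i-b}\sigma\in[0,\tfrac14],\qquad x_i=\frac{\lambda_i-b}\sigma,\qquad y_i=\frac{\mu_i-b}\sigma .$$
Then $|x_i-\xi_i|\le\delta$ and $|y_i-\xi_i|\le\delta$.

Let $I\subseteq G$ be a run and $f$ a polynomial of degree at most $d$. Expand $f$ about each $\xi_i$, write the vector $(f^{(\ell)}(\xi_i))_{i\in I}$ in the orthonormal basis belonging to $I$, and apply (5). This gives
$$\Big|\sum_{i\in I}\big(f(x_i)-f(y_i)\big)\Big|\lesssim\sqrt{L|I|}\,\sum_{\ell=1}^d\frac{\delta^\ell}{\ell!}\max_{i\in I}|f^{(\ell)}(\xi_i)|. \tag{7}$$
In particular, (6) and Lemma 14 give
$$\rho(\lambda_G,\mu_G)^2\lesssim L\delta^2. \tag{8}$$

The next lemma replaces $y$ by a vector much closer to $x$, while convex statistics increase only slightly.

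**Lemma 15.** *Let $(r,\eta)$ be either $(4,\delta)$ or $(5,k^{3/8}\delta)$. There is $z\in J^k$ such that*
$$D(x,z)\lesssim L^2\sqrt k\,\delta^r+1,\qquad\sum_ig(z_i)-\sum_ig(y_i)\lesssim L^2\sqrt k\,\eta$$
*for every convex $1$-Lipschitz function $g:\mathbb R\to\mathbb R$.*

*Proof.* Put $A=\eta/\delta^r$. The main work is to prove the following dual statement. If $f\in A\mathcal F$, $g$ is convex and $1$-Lipschitz, and $f\le g$ on $J$, then
$$\sum_{i\in G}\big(f(x_i)-g(y_i)\big)\lesssim L^2\sqrt k\,\eta. \tag{9}$$

*Step 1: regular slots.* By (6), $\sum_{\ell\ge r}\delta^\ell\sup_J|f^{(\ell)}|/\ell!\lesssim\eta$. Define
$$B(u)=\max_{1\le\ell<r}\delta^\ell|f^{(\ell)}(u)|.$$
Taylor's theorem gives $B(u')\lesssim B(u)+\eta$ for $u,u'\in J$ with $|u-u'|\le3\delta$.

Partition $[0,1/4]$ into intervals of length at most $\delta$, called *slots*, and assign each $i$ to the slot containing $\xi_i$. Call a slot *regular* if $B\le C_0\eta$ at its left endpoint. Here $C_0$ is a large absolute constant, fixed in Steps 2 and 3.

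The set $\{B\le C_0\eta\}$ is a union of $O(d)$ intervals, so the regular slots form $O(L)$ runs. By (7), their total contribution to (9) is $O(L^{3/2}\sqrt k\,\eta)$.

*Step 2: active slots.* Call an irregular slot *active* if $f(x_i)>g(y_i)$ for one of its indices $i$. The other irregular slots contribute at most zero. In an active slot, choose such an index, put $u=x_i$, and rescale:
$$\tilde f(v)=\frac{f(u+\delta v)-f(u)}\delta,\qquad\tilde g(v)=\frac{g(u+\delta v)-f(u)}\delta .$$
All points $x_j,y_j$ of the slot correspond to $|v|\le3$. Since $g(u)\le g(y_i)+2\delta<f(u)+2\delta$,
$$\tilde f(v)\le\tilde g(v)\le2+|v|\qquad(|v|\le100). \tag{10}$$
Let $\beta=\max_{1\le\ell<r}|\tilde f^{(\ell)}(0)|=B(u)/\delta$. Irregularity gives $\beta\gtrsim C_0\eta/\delta\ge C_0$. The derivatives of $\tilde f/\beta$ of orders $r,\dots,5$ are $O(1/C_0)$ on $[-100,100]$. For large $C_0$ this has two consequences.

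First, $\tilde f$ has at most three critical points in $[-4,4]$. Otherwise, by Rolle's theorem, each of its first four derivatives would vanish somewhere in that interval. All four would then be $O(\beta/C_0)$ throughout it, contradicting the definition of $\beta$. So the set $Z$ of local maxima of $\tilde f$ in $(-4,4)$ has at most two points.

Second, on every subinterval of $[-4,4]$ of length $a$, the oscillation of $\tilde f$ is at least $\beta a^4/C$. To see this, take the degree four Taylor polynomial of $\tilde f/\beta$ at the left endpoint. One of its nonconstant coefficients is bounded away from zero, again by the definition of $\beta$. By equivalence of norms on quartic polynomials, its oscillation is $\gtrsim a^4$, whereas the remainder is $O(a^5/C_0)$.

Starting from $v\in[-3,3]$, move uphill along $\tilde f$ until reaching a point $v'\in Z\cup\{-4,4\}$. Since $\tilde g(v')\ge\tilde f(v')$ and $\tilde g$ is $1$-Lipschitz,
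$$\tilde g(v)-\tilde f(v)\ge\tilde f(v')-\tilde f(v)-|v'-v|\ge\beta|v'-v|^4/C-|v'-v| .$$
For $v=0$ the left side is at most $2$, so $v'\ne\pm4$ and $Z$ is nonempty. Every active slot therefore lies within $O(\delta)$ of a zero of the nonzero polynomial $f'$. Consequently there are only $O(L)$ active slots.

For general $v\in[-3,3]$ we have $|v'-v|\ge\operatorname{dist}(v,Z)/7$. Young's inequality now gives
$$\beta\operatorname{dist}(v,Z)^4\lesssim\tilde g(v)-\tilde f(v)+\beta^{-1/3}. \tag{11}$$

*Step 3: an active slot when $r=4$.* We claim that $\tilde f$ is concave on $[-3,3]$ if $C_0$ is large enough. If not, take counterexamples with $C_0\to\infty$. Along a subsequence, $\tilde f/\beta$ converges in $C^2[-100,100]$ to
$$P(v)=a_1v+a_2v^2/2+a_3v^3/6,\qquad\max_\ell|a_\ell|=1 .$$
By (10), $P\le0$ on $[-100,100]$. This forces $a_1=0$, $a_2=-1$ and $|a_3|\le0.03$. Then $P''\le-0.9$ on $[-3,3]$, a contradiction.

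So $f$ is concave on $[u-3\delta,u+3\delta]$. By separation of convex sets, some affine function lies above $f$ on this interval and below $g$ on all of $\mathbb R$. Its slope is at most $1$ in absolute value. Applying (7) to this affine function bounds the contribution of the slot by $O(\sqrt{Lk}\,\delta)$.

*Step 4: an active slot when $r=5$.* Suppose the slot has $k'$ indices, and put $\vartheta=\sqrt{L/k'}$. Write $\mathbb E_x$ and $\mathbb E_y$ for averages over its rescaled $x$ points and $y$ points. The contribution of the slot is $k'\delta E$, where $E=\mathbb E_x\tilde f-\mathbb E_y\tilde g$. We may assume $E>0$. Put
$$\Gamma=\mathbb E_x\tilde g-\mathbb E_y\tilde g\ge E,\qquad\zeta^4=\max\big\{\mathbb E_x\operatorname{dist}(\cdot,Z)^4,\ \mathbb E_y\operatorname{dist}(\cdot,Z)^4\big\}.$$

Since $|Z|\le2$, some $1$-Lipschitz affine function agrees with $\tilde g$ on $Z$. It differs from $\tilde g$ by at most $2\operatorname{dist}(\cdot,Z)$. Applying (7) to it gives $\Gamma\lesssim\zeta+\vartheta$. Moreover, using (7) for $f$ in the second inequality,
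$$\mathbb E_x(\tilde g-\tilde f)=\Gamma-E\le\Gamma,\qquad\mathbb E_y(\tilde g-\tilde f)=\mathbb E_x\tilde f-\mathbb E_y\tilde f-E\lesssim\beta\vartheta .$$

Averaging (11) gives $\beta\zeta^4\lesssim\zeta+\beta\vartheta+\beta^{-1/3}$, so $\zeta\lesssim\beta^{-1/3}+\vartheta^{1/4}$. Since $\beta\ge k^{3/8}$, the slot contributes at most
$$Ck'\delta\big(k^{-1/8}+\vartheta^{1/4}+\vartheta\big)\lesssim\sqrt L\,k^{7/8}\delta=\sqrt{Lk}\,\eta .$$
Summing over the $O(L)$ active slots proves (9) for both values of $r$.

*Step 5: duality and rounding.* Let $\nu$ range over the nonnegative measures of mass $k$ on $J$, a weakly compact convex set. Consider the payoff
$$\int(g-f)\,d\nu+\sum_i\big(f(x_i)-g(y_i)\big),$$
where $f\in A\mathcal F$ and $g$ is convex and $1$-Lipschitz. For fixed $(f,g)$, its minimum over $\nu$ is the left side of (9) with $f$ replaced by $f+\min_J(g-f)$.

The payoff is affine and continuous in $\nu$ and in $(f,g)$. By the minimax theorem [10], one measure $\nu$ makes it $O(L^2\sqrt k\,\eta)$ for all $(f,g)$. Taking first $f=0$ and then $g=0$ gives
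$$\int g\,d\nu-\sum_ig(y_i)\lesssim L^2\sqrt k\,\eta,\qquad\sup_{f\in\mathcal F}\Big(\sum_if(x_i)-\int f\,d\nu\Big)\lesssim L^2\sqrt k\,\delta^r .$$

Cut $\nu$ at its quantiles into $k$ consecutive pieces of unit mass, and let $z_i$ be their barycenters. Jensen's inequality gives $\sum_ig(z_i)\le\int g\,d\nu$. The pieces span intervals of total length at most $1$, so (6) gives $|\sum_if(z_i)-\int f\,d\nu|\le4$ for $f\in\mathcal F$. ∎

### A.4 Proof of Theorem 9

We first show that small violations of majorization can be removed cheaply.

**Lemma 16.** *Suppose that $z\in\mathbb R^U$ satisfies*
$$S^-_{|A|}(\mu_U)-\varepsilon\sqrt{c(A)}\le z(A)\le S^+_{|A|}(\mu_U)+\varepsilon\sqrt{c(A)}\qquad\text{for all }A\subseteq U .$$
*Then some $z'\in\mathrm{Perm}(\mu_U)$ has $\sum_i(z_i-z_i')^2/c_i\lesssim\varepsilon^2L^2$.*

*Proof.* Let $\sum_ic_iv_i^2\le1$, so that $|v_i|\le1$. Let $\mu^v$ be a rearrangement of $\mu_U$ ordered like $v$. Then
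$$\begin{aligned}\langle v,z-\mu^v\rangle&=\int_0^1\big[(z-\mu^v)(\{v>u\})-(z-\mu^v)(\{v<-u\})\big]\,du\\&\le2\varepsilon\int_0^1\min\{\sqrt{2m},1/u\}\,du\lesssim\varepsilon L .\end{aligned}$$
The claim follows by separating $\mathrm{Perm}(\mu_U)$ from a ball around $z$. ∎

*Proof of Theorem 9.* Take $\delta=n^{-3/112}/L$. We verify the hypothesis of Proposition 8.

*Cells.* For integers $j\ge10L^2$, put $b_j=(j/(10L^2))^2$ and $\sigma_j=\sqrt{b_j}/L^2$. The nonempty sets $G_j=\{i\in U:b_j\le c_i<b_{j+1}\}$ are windows that partition $U$, and we call them *cells*. For a cell, define
$$k_j=|G_j|,\qquad\omega_j=c(G_j),\qquad\Omega_j=\min\Big\{\sum_{j'\ge j+6}\omega_{j'},\sum_{j'\le j-6}\omega_{j'}\Big\},\qquad M_j=\frac{\Omega_j}{\omega_j}.$$
We use two counting bounds:
$$\sum_j\frac1{1+M_j}\lesssim L,\qquad\#\{j:k_j>\kappa\}\lesssim L^3(n/\kappa)^{1/3}\quad(\kappa\ge1). \tag{12}$$

For the first bound, treat separately the two sums in the definition of $\Omega_j$ and the six residue classes of $j$ modulo $6$. Each resulting series is at most $\sum_j\omega_j/T_j$, where $T_j$ is the running total in that class up to and including $\omega_j$. This is at most $1+\log(2m)$, because $\omega_j\ge1$. The second bound follows from $\sum_jk_jb_j\le2m$.

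*Local repairs.* Give each cell the first type below whose condition it satisfies, and define $z\in\mathbb R^U$ cell by cell. Vectors supplied by Lemma 15 are converted back from local coordinates.

| Type | Condition | Value of $z$ on $G_j$ |
|---|---|---|
| 0 | $M_j<1$ | $\mu_{G_j}$ |
| 1 | $k_j\delta^2\le M_j$ | $\lambda_{G_j}$ |
| 2 | $L^4k_j^{3/4}\delta^2\le M_j$ | Lemma 15 with $r=5$ |
| 3 | all remaining cells | Lemma 15 with $r=4$ |

The types depend only on $c$. For every cutoff, add two vectors to $\mathcal V$: the indicator of the union of the cells of types 1–3 with index above the cutoff, and the corresponding indicator for those below it.

*Statistical cost.* By (12), there are $O(L)$ cells of type 0. By (8), they contribute $O(L^2\delta^2)$ to $\rho(\lambda_U,z)^2$. Cells of type 1 contribute nothing.

Cells of types 2 and 3 have $1\le M_j<k_j\delta^2$. By (12), the sum of $1/k_j$ over them is $O(L\delta^2)$. Splitting at $\kappa=n^{1/4}$ in (12) shows that their number is $O(L^3n^{1/4})$.

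Cells of type 3 also have $M_j<L^4k_j^{3/4}\delta^2$. Splitting at $\kappa=n^{5/14}$ bounds their number by
$$C\big(L^5n^{15/56}\delta^2+L^3n^{3/14}\big)\lesssim L^3n^{3/14}.$$

Let $D_j$ be the discrepancy $D$ between $\lambda$ and $z$ in the local coordinates of $G_j$. Lemma 15 gives
$$\sum_{\text{types }2,3}\frac{D_j^2}{k_j}\lesssim L^7n^{1/4}\delta^{10}+L^7n^{3/14}\delta^8+L\delta^2\lesssim\frac1L. \tag{13}$$
There are at most $2m$ cells, so Lemma 14 and (1) give $\rho(\lambda_U,z)^2\lesssim1/L$.

*Violation of majorization.* For every cell and every convex $1$-Lipschitz $g$,
$$\sum_{i\in G_j}\big(g(z_i)-g(\mu_i)\big)\lesssim L^{-2}\sqrt{\Omega_j}. \tag{14}$$
Indeed, for the four types the left side is at most $0$, $2k_j\delta\sigma_j$, $CL^2k_j^{7/8}\delta\sigma_j$ and $CL^2\sqrt{k_j}\,\delta\sigma_j$, respectively. Now use $\sigma_j\sqrt{k_j}\le L^{-2}\sqrt{\omega_j}$, together with the condition in the table for types 1 and 2, and $M_j\ge1$ for type 3.

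Let $A$ index $a$ largest coordinates of $z$, and let $G_j$ be the lowest cell that meets $A$. On each cell $G_{j'}$, the values of $z$ lie within $\sigma_{j'}/2$ of $b_{j'}$. These ranges are disjoint for indices at distance at least $6$. Hence $A$ contains the union $A'$ of all cells with index at least $j+6$.

Apply (4) and (14) to the at most six other cells that meet $A$. Each of them has $\Omega_{j'}\le c(A)$, so
$$z(A)-S_a^+(\mu_U)\le CL^{-2}\sqrt{c(A)}+(z-\mu)(A').$$
The last term has two parts. The sum of $\lambda_i-\mu_i$ over the cells of types 1–3 in $A'$ is at most $8h\sqrt{c(A)}$, by (5). The sum of $z_i-\lambda_i$ over the cells of types 2 and 3 in $A'$ is at most
$$\sum\sigma_{j'}D_{j'}\le L^{-2}\Big(\sum D_{j'}^2/k_{j'}\Big)^{1/2}\sqrt{c(A)}\lesssim L^{-2}\sqrt{c(A)},$$
by (13).

Since $c_i/2\le z_i\le2c_i$, we conclude that
$$z(A)-CL^{-2}\sqrt{z(A)}\le S_a^+(\mu_U).$$
The left side is increasing in $z(A)$ on $[1/2,\infty)$, so the inequality extends to every set of size $a$. The same argument applied to the smallest coordinates gives $z(A)+CL^{-2}\sqrt{z(A)}\ge S_a^-(\mu_U)$ for every set of size $a$.

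*Conclusion.* Lemma 16 applies with $\varepsilon=O(L^{-2})$. By (1), it gives $z'\in\mathrm{Perm}(\mu_U)$ with $\rho(z,z')\lesssim1/L$. Hence $\rho(\lambda_U,z')\le1/4$. Convexity and symmetry give $(z',\mu_{U^c})\in m\mathcal P$. Proposition 8 now gives
$$N_{\mathcal P}(n)\lesssim mtL\lesssim nL^5/h^2\lesssim nL^9/\delta^2=n^{59/56}L^{11},$$
where we have used the sample count $O(mtL)$ from its proof. ∎

### A.5 Proof of Theorem 10

Take $\delta=1/L$, so that $h=1/(4L^3)$ and the test uses $O(mtL)=O(nL^{11})$ samples. We verify the hypothesis of Proposition 8, and may assume that $U$ is nonempty.

Let $W$ be a window of maximum cardinality, chosen as a function of $c$, and put $O=U\setminus W$. Add to $\mathcal V$ the vectors $(c_i^{1-\ell}\mathbf 1\{i\in O\})_i$ for $2\le\ell\le d$. Also add a basis of the span of $\mathbf 1_O$ and $(\log c_i\,\mathbf 1\{i\in O\})_i$ that is orthonormal for the inner product $\sum_ic_iv_iv_i'$.

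*Accuracy of the entropy on $O$.* For $\theta\in\mathbb R$, let $\psi_\theta(u)=u\log u-(1+\theta)u$. Put $w_0=1/(20L^2)$, and call $i\in U$ *far* if $\sqrt{c_i}\,|\log c_i-\theta|>w_0$. Define
$$V_\theta=\sum_{i\text{ far}}c_i(\log c_i-\theta)^2 .$$

If $b$ is the least pilot value among the indices that are not far, then all their pilot values lie in $[b,b+4w_0\sqrt b]$. These indices therefore fit in one window, and so at least $|O|$ indices are far. It follows that
$$w_0^2|O|\le V_\theta,\qquad\sum_{i\in O}c_i(\log c_i-\theta)^2\le2V_\theta .$$

Expand $\psi_\theta$ about $c_i$. The linear coefficient is $\log c_i-\theta$, and the coefficient of order $\ell\ge2$ is $(-1)^\ell c_i^{1-\ell}/(\ell(\ell-1))$. Use (5) for orders up to $d$, and Definition 7(i) for higher orders. For every $\theta$ this gives
$$\Big|\sum_{i\in O}\big(\psi_\theta(\lambda_i)-\psi_\theta(\mu_i)\big)\Big|\lesssim h\sqrt{V_\theta}+h^2\sqrt{|O|}+|O|h^{d+1}\lesssim h\sqrt{V_\theta}. \tag{15}$$

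*The repair.* Let $z^0$ equal $\mu$ on $W$ and $\lambda$ on $O$. By (8), $\rho(\lambda_U,z^0)^2\lesssim1/L$. Put $\varepsilon=L^{-5/2}$, and let $z$ minimize $\sum_{i\in U}z_i\log z_i$ subject to
$$z(U)=\mu(U),\qquad\sum_{i\in U}(z_i-z_i^0)^2/c_i\le\varepsilon^2 .$$
By (5), $|z^0(U)-\mu(U)|\lesssim h\sqrt{c(U)}$, so the hyperplane meets the interior of the ball. All points of the ball have positive coordinates, and (1) gives $\rho(z^0,z)\lesssim\varepsilon$. Hence $\rho(\lambda_U,z)\le1/4$.

It remains to show that $\sum_Uz_i\log z_i\le\sum_U\mu_i\log\mu_i$, since then $(z,\mu_{U^c})/m$ has entropy at least $H_0$. Suppose otherwise. Then $z$ is not a minimizer on the whole hyperplane, so the ball constraint is active and has a positive multiplier. Thus, for some $\theta$ and some $\gamma>0$,
$$\psi_\theta'(z_i)=\log z_i-\theta=\gamma(z_i^0-z_i)/c_i\qquad(i\in U).$$

Since $z(U)=\mu(U)$, our supposition gives $\sum_U\psi_\theta(z_i)>\sum_U\psi_\theta(\mu_i)$. By convexity,
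$$\sum_{i\in O}\big(\psi_\theta(\lambda_i)-\psi_\theta(\mu_i)\big)>\sum_{i\in U}\big(\psi_\theta(z_i^0)-\psi_\theta(z_i)\big)\ge\gamma\varepsilon^2=\varepsilon\Big(\sum_{i\in U}c_i(\log z_i-\theta)^2\Big)^{1/2}.$$
For every $i$ we have $\sqrt{c_i}\,|\log z_i-\log c_i|\le2(h+\varepsilon)\le w_0/2$. So the right side is at least $\varepsilon\sqrt{V_\theta}/2$. Since $h=o(\varepsilon)$, this contradicts (15). ∎

### A.6 Proof of Theorem 11

Notation in this subsection is independent of that in Section 3. Let $M$ be a large integer, and set
$$L=\lceil\log M\rceil,\quad D=2L,\quad\Lambda=30D^2,\quad w=M^{-1/3},\quad k=\lceil M^{5/3}L^7\rceil,\quad\sigma=10ML .$$
Define the levels $b_j=\sigma^2+10j\sigma L\in[\sigma^2,2\sigma^2]$ for $j\in[M]$. The domain has $k$ pairs of symbols at each level, so $K=2kM$. Put
$$m=2k\sum_jb_j\asymp M^{14/3}L^9 .$$

*Two priors.* No polynomial $P$ of degree at most $D$ approximates $s^{-1/2}$ within $1/8$ on $[1,\Lambda]$. Otherwise $P(1)-P(4)\ge1/4$, while Markov's polynomial inequality gives $|P'|\le\frac94D^2/(\Lambda-1)<1/12$.

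We use the standard dual form of best approximation [5, 8]. If a continuous function has uniform distance $E$ from the polynomials of degree at most $D$ on a compact interval, then two probability measures on that interval have the same first $D$ moments and give the function expectations that differ by $2E$. So there are measures $\pi_0,\pi_1$ on $[1,\Lambda]$ with the same first $D$ moments such that
$$E_1-E_0\ge1/4,\qquad\text{where }E_\iota=\int s^{-1/2}\,d\pi_\iota .$$

Under prior $\iota\in\{0,1\}$, draw $s_1,\dots,s_M$ independently from $\pi_\iota$, and put $a_j=\sigma w\sqrt{s_j}\le\sigma$. Each pair at level $j$ is independently *split* with probability $1/s_j$. A split pair receives intensities $b_j+a_j$ and $b_j-a_j$ in random order. Any other pair receives $b_j$ twice. The resulting vector $\lambda$ has sum $m$, and we let $p=\lambda/m$.

*The property.* Let $g_0(u)=\sum_j|u-b_j|$ and $\gamma_j=2j-M-1$. For every $u$ and $j$,
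$$g_0(u)\ge g_0(b_j)+\gamma_j(u-b_j)+|u-b_j|,$$
with equality when $|u-b_j|\le10\sigma L$. If $A_j$ pairs are split at level $j$, then
$$\sum_ig_0(\lambda_i)=2k\sum_jg_0(b_j)+\frac\Gamma M\sum_j\frac{\sqrt{s_j}\,A_j}k,\qquad\Gamma=2kM\sigma w .$$
The terms of the last sum are independent, lie in $[0,\sqrt\Lambda]$, and have mean $E_\iota$. Set
$$\tau=2k\sum_jg_0(b_j)+\Gamma(E_0+1/16),\qquad g(u)=g_0(mu),\qquad\mathcal P=\Big\{q:\sum_ig(q_i)\le\tau\Big\}.$$
By Chebyshev's inequality, $p\in\mathcal P$ with probability $1-o(1)$ under prior $0$. Under prior $1$, with probability $1-o(1)$,
$$\sum_ig_0(\lambda_i)\ge\tau+\Gamma/8. \tag{16}$$

*The oracle.* Fix a realization satisfying (16). We show that $\mathrm{opt}_{\mathcal P}(p)\le3m$. Define
$$F_j(u)=g_0(b_j)+\gamma_j(u-b_j)+\frac{3(u-b_j)^2}{2a_j}-\frac{(u-b_j)^4}{2a_j^3}.$$
For $v\ge0$ we have $v-\frac32v^2+\frac12v^4=\frac12v(v-1)^2(v+2)\ge0$. Hence $F_j\le g_0$ everywhere, with equality at $b_j$ and $b_j\pm a_j$.

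The oracle takes two independent samples of size $\mathrm{Poi}(m)$. If some symbol's first count is not within $2\sigma L$ of a level, it accepts. Otherwise, let $j(i)$ be the level nearest to the first count of symbol $i$, and let $\mu$ denote the true intensities. From the second sample the oracle forms the unbiased estimate of $\sum_iF_{j(i)}(\mu_i)$. It rejects if this estimate exceeds $\tau+\Gamma/16$. This test is invariant under relabeling.

If $|\mu_i-b_j|>4\sigma L$, then the first count of symbol $i$ falls within $2\sigma L$ of $b_j$ with probability $e^{-\Omega(L^2)}$. So for any $\mu$, except with probability $o(1)$, either the oracle accepts at the first stage or $|\mu_i-b_{j(i)}|\le4\sigma L$ for all $i$. In the latter case, (3) bounds the conditional variance of the estimate by
$$CkM\sigma^2(M^2+L^6w^{-6})\lesssim kM^3\sigma^2L^6\lesssim\Gamma^2/L .$$

If $\mu\in m\mathcal P$, the conditional mean is at most $\tau$. If $\mu$ is a relabeling of $\lambda$, then with probability $1-o(1)$ every symbol is assigned its own level, and the conditional mean is at least $\tau+\Gamma/8$. Both error probabilities are therefore $o(1)$. This remains true when the total sample size is capped at $3m$.

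*Indistinguishability.* Put $t=w^{-2}(k\Lambda^2)^{-1/4}\asymp M^{1/4}L^{-11/4}$, and consider a sample of size $\mathrm{Poi}(tm)$. For a pair at level $b=b_j$, let
$$Q_a=\mathrm{Poi}(t(b+a))\otimes\mathrm{Poi}(t(b-a)).$$
Since $\sum Q_aQ_{a'}/Q_0=e^{2taa'/b}$, there are orthonormal functions $\phi_r\in L^2(Q_0)$ with
$$\frac{Q_a}{Q_0}=\sum_{r\ge0}\frac{(a\sqrt{2t/b})^r}{\sqrt{r!}}\,\phi_r .$$
Given $s_j=s$, the counts of the pair have law $P_s$, where
$$\frac{P_s}{Q_0}=1+\sum_{r\ge1}\frac{s^{r-1}\alpha^r}{\sqrt{(2r)!}}\,\phi_{2r},\qquad\alpha=\frac{2t\sigma^2w^2}b\le2(k\Lambda^2)^{-1/4}.$$

This formula extends $P_s$ to complex $s$, with total mass one. The term $r=1$ does not depend on $s$. Also $P_2\ge Q_0/2$ and $\alpha\Lambda=o(1)$. Hence, for $|s|\le2\Lambda$,
$$\|P_s\|_1^2\le\sum\frac{|P_s|^2}{P_2}=1+\sum\frac{|P_s-P_2|^2}{P_2}\le1+C\Lambda^2\alpha^4\le1+\frac Ck .$$
So $\|P_s^{\otimes k}\|_1\lesssim1$ on this disc. By Cauchy's estimate, the coefficient of $s^r$ in $P_s^{\otimes k}$ has $\ell_1$ norm $O((2\Lambda)^{-r})$.

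The two priors agree on moments up to order $D$. The two laws of the counts at one level therefore differ by $O(2^{-D})$ in total variation. Levels are independent, so the two laws of the whole sample differ by $O(M2^{-D})=o(1)$.

*Conclusion.* Suppose $N_{\mathcal P}(3m)\le tm/2$. The corresponding test can be run on the Poisson sample with probability $1-o(1)$. It would reject with probability at most $0.1+o(1)$ under prior $0$, and at least $0.9-o(1)$ under prior $1$. This is impossible, so
$$N_{\mathcal P}(3m)>tm/2\asymp M^{59/12}L^{25/4}.$$

Given $n$, take the largest $M$ with $3m\le n$. Then $K\le n$ and $n^{59/56}\asymp M^{59/12}L^{531/56}$. Since $531/56-25/4<4$ and $N_{\mathcal P}$ is nondecreasing, the theorem follows. ∎
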